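\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Vit}{Vit}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
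\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Existence of Borel learning algorithms]{On the existence of Borel algorithms for online, universal and private learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the algorithms behind three characterizations of learnability can be chosen Borel measurable when the domain is uncountable and the concept class has a Borel parametrization. For online learning and for the optimal universal learning rates we prove that they always can, improving on the known universally measurable algorithms. For differentially private learning the answer is different. We exhibit a class on the real line, of Littlestone dimension one, that no measurable private algorithm can learn. We then prove that a class has Borel private learners if and only if both its Littlestone dimension and a new parameter, its Vitali dimension, are finite. The same condition characterizes Borel replicable learning and Borel learning with total variation indistinguishability. These three notions of learnability are therefore equivalent on every Polish domain.
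\end{abstract}

\maketitle

\section{Introduction}

Several central theorems of learning theory describe what can be learned in combinatorial terms. The Littlestone dimension of a concept class is the optimal number of mistakes in online prediction \cite{Lit}. The presence or absence of certain infinite trees decides whether learning curves decay exponentially, linearly or arbitrarily slowly \cite{BHMvY}. A class can be learned with approximate differential privacy exactly when its Littlestone dimension is finite \cite{ALMM,BLM}. Each theorem comes with an algorithm, which asks questions about the class and makes choices based on the answers.

On a domain such as $\R^d$, these questions and choices need not be Borel measurable, even if the class has a Borel parametrization. Deciding whether a sample is consistent with the class already requires projecting a Borel set. In the theory of universal rates this difficulty was handled by allowing algorithms that are only \emph{universally} measurable \cite{BHMvY}. In private learning there is a further difficulty. A private algorithm must publish a description of its classifier, and the description must not reveal which sample produced it. The known general constructions publish the classifier as an abstract function, and do not say how to encode it. The equivalences between privacy, replicability and statistical indistinguishability were proved under finiteness or countability assumptions \cite{BGH,KKMV}, and \cite{KKMV} leaves open what happens on uncountable domains.

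In this paper we determine, under the standard measurability assumption on the class, when each of these tasks admits a Borel algorithm. For online and universal learning, Borel measurability costs nothing. For private learning it can cost everything: the equivalence with online learning fails for measurable algorithms. We show that there is exactly one new obstruction, which is modeled on Vitali's partition of the line into cosets of $\mathbb{Q}$. We also show that it does not occur for semialgebraic classes.

\subsection{Organization of the paper}
Section \ref{sec:setup} contains the definitions, the main results and a comparison with earlier work. In section \ref{sec:tools} we construct Borel strategies, Borel ranks and Borel names for classifiers, and we prove a compactness lemma for private mechanisms. Section \ref{sec:proofs} deduces the main results, and section \ref{sec:conclusion} lists some remaining questions. The classical theorems that we use are stated in the Appendix as (A1)--(A7).

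\section{Set-up and main results}\label{sec:setup}

Let $\X$ be a Polish space and $\Z:=\X\times\{0,1\}$. We write $\cS$ for the standard Borel space of finite subsets of $\Z$, and we identify functions with their graphs. A concept class $\cH\neq\emptyset$ is \emph{measurable} if $\cH=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h:\Theta\times\X\to\{0,1\}$. This is the assumption made in \cite{BHMvY}. The set of realizable samples,
\[
T_\cH:=\{s\in\cS: s\subseteq h\text{ for some }h\in\cH\},
\]
is then analytic. For a distribution $D$ on $\Z$ let $\er_D(f):=D\{(x,y):f(x)\ne y\}$. We call $D$ \emph{realizable} if $\inf_{h\in\cH}\er_D(h)=0$.

In round $t$ of the \emph{Littlestone game}, an adversary presents a point of $\X$ and the learner labels it. In round $t$ of the \emph{VCL game}, the adversary presents $t$ points and the learner labels all of them. In both games the learner wins once the labeled points form a set outside $T_\cH$. Winning strategies of the adversary are called \emph{infinite Littlestone trees} and \emph{infinite VCL trees}, respectively. The Littlestone dimension $\Ldim(\cH)$ is the supremum of the numbers of rounds that the adversary can be sure to survive in the first game.

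An \emph{algorithm} with sample size $n$ is a pair of maps
\[
A:\Z^n\times[0,1]\to\M,\qquad \ev:\M\times\X\to\{0,1\},\qquad \M:=\{0,1\}^\N .
\]
From a sample $S$ and a uniform random seed $U$, it publishes the \emph{model} $A(S)=A(S,U)$, whose law we denote by $\nu_S$. The model $m$ predicts $\ev(m,x)$ at $x$, and $\er_D(m):=\er_D(\ev(m,\cdot))$. The algorithm is Borel, or universally measurable, if both maps are. With $S,S'$ independent samples from $D^n$, we call it
\begin{itemize}
\item \emph{$\alpha$-accurate} if $\E\er_D(A(S))\le\inf_{h\in\cH}\er_D(h)+\alpha$ for every $D$;
\item \emph{$\eta$-replicable} \cite{ILPS} if $\mathbb{P}(A(S,U)\ne A(S',U))\le\eta$ for every $D$;
\item \emph{$\eta$-indistinguishable} \cite{KKMV} if $\E\TV(\nu_S,\nu_{S'})\le\eta$ for every $D$.
\end{itemize}
It is \emph{$(\varepsilon,\delta)$-private} if $\nu_S(B)\le e^\varepsilon\nu_{S'}(B)+\delta$ for every Borel set $B$ and all $S,S'\in\Z^n$ that differ in one example.

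We say that $\cH$ is \emph{replicably learnable} if $\alpha$-accurate, $\eta$-replicable algorithms exist for all $\alpha,\eta>0$, and we define \emph{indistinguishably learnable} in the same way. It is \emph{privately learnable} if for all $\alpha,\varepsilon>0$ there is a $C$ such that, for each $\delta\in(0,1/2)$, some $\alpha$-accurate $(\varepsilon,\delta)$-private algorithm has sample size $n\le C\log(1/\delta)$.

\begin{remark}\label{rem:model}
The choice of $\M$ is no restriction. Suppose that models lie in an arbitrary measurable space, that $A$ is measurable, and that $\ev$ is measurable for the product $\sigma$-algebra. Then $\ev$ depends on the model through countably many measurable sets. Publishing the indicators of these sets gives an algorithm as above with the same guarantees.
\end{remark}

Let $\Sigma:=\{0,1\}^\N$ carry the fair coin measure $\lambda$, and write $u\sim z$ if $u,z\in\Sigma$ differ in finitely many coordinates.

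\begin{definition}\label{def:vit}
A Borel map $\varphi:\Sigma\to\X$ is a \emph{Vitali pattern of order $k$} in $T\subseteq\cS$ if, for $\lambda^2$-almost every $(z_0,z_1)$,
\[
\{(\varphi(u_i),0),(\varphi(v_i),1):1\le i\le k\}\in T
\]
whenever $u_1,\dots,u_k\sim z_0$ and $v_1,\dots,v_k\sim z_1$. The \emph{Vitali dimension} $\Vit(T)$ is the supremum of the orders of such patterns, or $0$ if there are none. We put $\Vit(\cH):=\Vit(T_\cH)$.
\end{definition}

\subsection{Main results}

Our first theorem removes the universal $\sigma$-algebra from the trichotomy of universal learning rates.

\begin{theorem}\label{thm:universal}
Let $\cH$ be measurable.
\begin{enumerate}
\item If $\Ldim(\cH)<\infty$, a Borel online learner makes at most $\Ldim(\cH)$ mistakes on every sequence whose finite initial segments are realizable.
\item If $\cH$ has no infinite Littlestone tree, a Borel online learner makes finitely many mistakes on every such sequence. Moreover, there are Borel rules $\hat h_n:\Z^n\times\X\to\{0,1\}$ such that $\E\er_D(\hat h_n)\le C_De^{-c_Dn}$, with $c_D>0$, for every realizable $D$.
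\item If $\cH$ has no infinite VCL tree, there are Borel rules such that $\E\er_D(\hat h_n)\le C_D/n$ for every realizable $D$.
\end{enumerate}
\end{theorem}

The lower bounds of \cite{Lit,BHMvY} show that the mistake bound and the rates are the optimal ones. Our second theorem shows that privacy behaves differently.

\begin{theorem}\label{thm:lower}
Let $\cH$ be measurable with $\Vit(\cH)\ge k\geq1$. For every universally measurable $(\varepsilon,\delta)$-private algorithm with sample size $n$, there is a finitely supported realizable $D$ such that
\[
\E\er_D(A(S))\ge\frac12-n\delta-\frac{n^2}{k}.
\]
The class $\cH_{\mathbb{Q}}:=\{\mathbf 1_{\theta+\mathbb{Q}}:\theta\in\R\}$ has Littlestone dimension $1$ and infinite Vitali dimension.
\end{theorem}

\begin{remark}
The bound holds for every finite $\varepsilon$. Its dependence on $\delta$ has the right order: publishing $t$ randomly chosen examples is $(0,t/n)$-private, and a constant $t$ suffices to learn $\cH_{\mathbb{Q}}$ to constant accuracy.
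\end{remark}

Our main theorem says that there is no other obstruction.

\begin{theorem}\label{thm:main}
For a measurable class $\cH$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Ldim(\cH)<\infty$ and $\Vit(\cH)<\infty$.
\item $\cH$ is replicably learnable by Borel algorithms.
\item $\cH$ is indistinguishably learnable by Borel algorithms.
\item $\cH$ is privately learnable by Borel algorithms.
\item $\cH$ is privately learnable by universally measurable algorithms.
\end{enumerate}
\end{theorem}

The proof that (e) implies (a) uses only realizable distributions. Hence the theorem also holds if accuracy is required only for those. Finally, we compare the new dimension with the VC dimension.

\begin{corollary}\label{cor:tame}
Let $\cH$ be measurable.
\begin{enumerate}
\item If $\Ldim(\cH)<\infty$, then either $\Vit(\cH)=\infty$ or $\Vit(\cH)\le C_0(\VC(\cH)+1)$, where $C_0$ is an absolute constant.
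\item Suppose that, for each $k$, the tuples in $\X^{2k}$ that some $h\in\cH$ labels $0^k1^k$ form a $G_\delta$ set. Then $\Vit(\cH)\le\VC(\cH)$. In particular, $\cH$ is privately learnable by Borel algorithms if and only if $\Ldim(\cH)<\infty$.
\end{enumerate}
\end{corollary}

Part (2) covers semialgebraic classes and, more generally, classes definable in an o-minimal expansion of the real field. Indeed, definable sets are finite unions of locally closed cells \cite{vdD}. One cannot replace $G_\delta$ by $F_\sigma$, as $\cH_{\mathbb{Q}}$ shows after a small change of domain: on $\R\times\{0\}\cup\R\times\{1\}$, the class of indicators of $(\theta+\mathbb{Q})\times\{1\}$ behaves in the same way, and positive examples are jointly realizable on an $F_\sigma$ set. We do not use this observation, and we make no claim about the exact Borel complexity at which part (2) stops being true.

\subsection{Discussion and literature review}

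Bousquet, Hanneke, Moran, van Handel and Yehudayoff \cite{BHMvY} proved parts (2) and (3) of Theorem \ref{thm:universal} with universally measurable rules. Their tool is a theorem on universally measurable winning strategies, which also underlies the later multiclass and agnostic theories \cite{HMZ,HM}. Proposition \ref{prop:game} strengthens it to Borel strategies. We reuse their argument that the value of the game is a countable ordinal, and we rely on their statistical analysis. Measurability in PAC learning is examined in \cite{KW}, and computable online learners are studied in \cite{KS}.

The equivalence of private and online learning is due to Alon, Livni, Malliaris and Moran \cite{ALMM} and to Bun, Livni and Moran \cite{BLM}. Theorem \ref{thm:lower} does not contradict it. For $\cH_{\mathbb{Q}}$, a learner in their sense may output the coset $\theta+\mathbb{Q}$ as a set. Our theorem says that no measurable encoding of this output, or of any other accurate output, is private. Separations based on running time were obtained under cryptographic assumptions in \cite{Bun,BCD}. Ours is unconditional and allows unlimited computation. For the uncountable domains left open in \cite{KKMV}, Theorem \ref{thm:main} gives the equivalence of the three notions at the level of learnability of a class. It does not convert an individual private algorithm into a replicable one.

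Several ingredients have precedents. Lemma \ref{lem:settled} adapts the nested error thresholds and the irreducible classes of Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM}. Proposition \ref{prop:list} is a Borel form of global stability \cite{BLM,GGKM}. The random thresholds in section \ref{sec:char} come from \cite{ILPS}. Our passage to privacy follows the sample-and-aggregate scheme of \cite{BGH,KKMV}, with order statistics of densities in place of correlated sampling. The limit in Lemma \ref{lem:limit} is in the spirit of the biting lemma \cite{BC}. It plays the role of the Ramsey argument in \cite{ALMM}; see \cite{BY} for the link between the order property and the interchange of limits. The dichotomy of Harrington, Kechris and Louveau \cite{HKL} is the reason why a single obstruction suffices.

\section{Borel constructions and limits of private mechanisms}\label{sec:tools}

\subsection{Borel strategies in infinite games}

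Consider a game in whose round $t$ the adversary picks $x_t$ from a Polish space $X_t$, and the learner answers with $y_t$ from a countable set $Y_t$. A \emph{position} is a sequence $p=(x_1,y_1,\dots,x_t,y_t)$. Let $W$ be an analytic set of positions that is closed under initial segments. The learner wins if the play leaves $W$.

\begin{proposition}\label{prop:game}
If the adversary has no winning strategy, then the learner has a Borel winning strategy.
\end{proposition}

\begin{proof}
We may assume that the empty position is in $W$. For countable ordinals $\xi$, define decreasing analytic sets by $W_0:=W$, by
\[
W_{\xi+1}:=\{p:\ \exists x\ \forall y\ \ (p,x,y)\in W_\xi\},
\]
and by intersection at limit ordinals.

A \emph{plan} of depth $t$ specifies the adversary's first $t$ moves as functions of the learner's earlier answers. Plans form a Polish space, because the $Y_t$ are countable. Consider the plans all of whose final positions lie in $W$. Proper extension is an analytic relation among them. It is well founded, since an infinite chain would be a winning strategy for the adversary. By (A4), its rank is countable. A plan whose final positions lie in $W_{\xi+1}$ has an extension whose final positions lie in $W_\xi$. By induction, a plan whose final positions lie in $W_\xi$ has rank at least $\xi$. So the empty position lies outside $W_\xi$ for some countable $\xi$.

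It remains to prove the following by induction on $\xi$: for every analytic set $P$ of positions of a common length with $P\cap W_\xi=\emptyset$, one Borel strategy wins from all positions in $P$. For $\xi=0$ any strategy does.

Suppose that $P\cap W_{\xi+1}=\emptyset$, and let $t$ be the common length. The coanalytic sets $C_y:=\{(p,x):(p,x,y)\notin W_\xi\}$ cover $P\times X_{t+1}$. By (A1), so do certain Borel sets $B_y\subseteq C_y$. The learner answers with the first $y$ such that $(p,x)\in B_y$, and with a fixed answer if there is none. The positions reached from $P$ form an analytic set disjoint from $W_\xi$, so the induction hypothesis supplies the rest of the strategy.

If $\xi$ is a limit ordinal, the complements of the $W_\zeta$, $\zeta<\xi$, cover $P$. By (A1), $P$ is covered by countably many disjoint Borel sets, each of which misses some $W_\zeta$ with $\zeta<\xi$. On each of them we use the strategy given by the induction hypothesis.
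\end{proof}

\subsection{Borel ranks and Borel names}

The next lemma provides a Borel substitute for the Littlestone dimension of a version space.

\begin{lemma}\label{lem:rank}
Let $\cH$ be measurable with $d:=\Ldim(\cH)<\infty$. There is a Borel map $\rho:\cS\to\{-1,0,\dots,d\}$ with the following properties, where $T:=\{\rho\ge0\}$.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item If $s\subseteq t$, then $\rho(t)\le\rho(s)$.
\item If $s\in T$ and $x\in\X$, then of the two numbers $\rho(s\cup\{(x,y)\})$, $y\in\{0,1\}$, at least one is less than $\rho(s)$ and at least one is nonnegative.
\item $T_\cH\subseteq T$ and $\Vit(T)=\Vit(\cH)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $B\subseteq\cS$ let
\[
\partial B:=\{s:\ \exists x\ \forall y\ \ s\cup\{(x,y)\}\in B\}.
\]
Then $\partial^{d+1}T_\cH=\emptyset$. The operation $\partial$ is monotone and preserves analyticity, also in the presence of a parameter. Thus, for each $r$, the property ``$\partial^rB=\emptyset$'' is $\Pi^1_1$ on $\Sigma^1_1$ in the sense of (A2).

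The same is true of ``$B$ has no Vitali pattern of order $k$''. To see this, note that every Borel map $\Sigma\to\X$ is almost everywhere of the form $z\mapsto\lim_i\varphi_i(z_1,\dots,z_i)$. The sequences $(\varphi_i)$ form the Polish space $\prod_i\X^{2^i}$. The limit, set to a fixed point where it does not exist, is jointly Borel in $(\varphi_i)$ and $z$. The existence of a pattern is therefore obtained from membership in $B$ by a countable intersection, the quantifier ``for almost every $(z_0,z_1)$'' and a projection. Each of these preserves analyticity, the second one by (A3).

By (A2), there is a Borel set $T^0\supseteq T_\cH$ with $\partial^{d+1}T^0=\emptyset$ and $\Vit(T^0)=\Vit(\cH)$. Both properties pass to every set between $T_\cH$ and $T^0$.

Call $B$ \emph{hereditary} if it is closed under subsets. The largest hereditary subset of a Borel set is Borel. Given a Borel set $T^i\supseteq T_\cH$, the set
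\[
\{s\in T^i:\ \forall x\ \exists y\ \ s\cup\{(x,y)\}\in T^i\}
\]
is coanalytic and contains $T_\cH$. By (A1), it has a hereditary Borel subset $T^{i+1}\supseteq T_\cH$. Let $T:=\bigcap_iT^i$. This set is Borel and hereditary, and it satisfies (R3). If $s\in T$ and $x\in\X$, then one label $y$ works for infinitely many $i$, so $s\cup\{(x,y)\}\in T$.

Put $B_0:=T$. Suppose that $r<d$ and that $B_r$ is hereditary and Borel, with $\partial^{d+1-r}B_r=\emptyset$. Then $\partial B_r$ is a hereditary analytic subset of $B_r$. By (A2), it has a Borel superset $B_{r+1}$ with $\partial^{d-r}B_{r+1}=\emptyset$. After shrinking, $B_{r+1}$ is hereditary and contained in $B_r$. At the end $\partial B_d=\emptyset$. Let $\rho(s):=\max\{r:s\in B_r\}$ on $T$, and $\rho:=-1$ elsewhere. Heredity gives (R1). If both extensions of $s$ at $x$ had rank $r=\rho(s)\ge0$, then $s$ would lie in $\partial B_r$, which is impossible. This completes (R2).
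\end{proof}

For $s\in T$ define $f_s(x):=1$ if $\rho(s\cup\{(x,1)\})=\rho(s)$, and $f_s(x):=0$ otherwise. This is Borel in $(s,x)$. By (R2), adding to $s$ an example that $f_s$ misclassifies lowers the rank. With (R1), we get
\begin{equation}\label{eq:unique}
s\subseteq t\ \text{ and }\ \rho(t)=\rho(s)\ge0\quad\Longrightarrow\quad t\subseteq f_s .
\end{equation}
In particular $s\subseteq f_s$.

A stable algorithm cannot publish $s$, because many different samples define the same $f_s$. It needs a name that depends only on the function. This is where the Vitali dimension enters.

\begin{lemma}\label{lem:names}
Let $\Vit(T)<k$, and let $(a,x)\mapsto g_a(x)\in\{0,1\}$ be Borel on $\N^\N\times\X$. Suppose that $\{(a,b):g_a=g_b\}$ is Borel, and that every restriction of every $g_a$ to at most $2k$ points lies in $T$. Then there are Borel maps $\kappa:\N^\N\to\M$ and $\ev:\M\times\X\to\{0,1\}$ such that
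\[
\kappa(a)=\kappa(b)\iff g_a=g_b,\qquad \ev(\kappa(a),\cdot)=g_a .
\]
\end{lemma}

\begin{proof}
Suppose that a Borel $\kappa$ with the first property exists. The two sets $\{(\kappa(a),x):g_a(x)=y\}$, $y\in\{0,1\}$, are analytic and disjoint, so (A1) gives $\ev$.

Otherwise, (A5) gives a Borel subfamily $(g_z)_{z\in\Sigma}$ such that $g_z=g_{z'}$ if and only if $z\sim z'$. We derive a contradiction. By Kolmogorov's zero--one law, for each $x$ the value $g_z(x)$ equals a constant $\bar g(x)$ for almost every $z$. The function $\bar g$ is Borel, and $g_z=\bar g$ holds on at most one equivalence class. Hence the two analytic, $\sim$-invariant sets
\[
N_b:=\{z:\ \exists x\ \ g_z(x)=b\ne\bar g(x)\},\qquad b\in\{0,1\},
\]
cover almost all of $\Sigma$. By the zero--one law, $\lambda(N_b)=1$ for some $b$. By (A3), there is a Borel $\varphi$ with $g_z(\varphi(z))=b\ne\bar g(\varphi(z))$ for almost every $z$. Flipping finitely many coordinates preserves $\lambda$, so for almost every $z$ this holds at all $u\sim z$.

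For each $z'$, almost every $g_z$ agrees with $\bar g$ on the countable set $\{\varphi(v):v\sim z'\}$. By Fubini's theorem, for almost every $(z,z')$ we have
\[
g_z(\varphi(u))=g_u(\varphi(u))=b\quad(u\sim z),\qquad g_z(\varphi(v))=\bar g(\varphi(v))=1-b\quad(v\sim z').
\]
Taking $z_b:=z$ and $z_{1-b}:=z'$, we see that $\varphi$ is a Vitali pattern of order $k$ in $T$.
\end{proof}

\subsection{From Borel ranks to stable algorithms}\label{sec:list}

In this subsection $d=\Ldim(\cH)$ and $\Vit(\cH)$ are finite, and $\rho,T$ are as in Lemma \ref{lem:rank}. Let $\G$ be the set of functions $\X\to\{0,1\}$ all of whose finite restrictions lie in $T$. Then $\cH\subseteq\G$. By (R2) and compactness, every $s\in T$ extends to a member of $\G$. Also $\VC(\G)\le d$, since on $d+1$ points one can choose labels that lower the rank until it is negative.

Let $\D$ be the standard Borel space of finitely supported distributions on $\Z$. For $D,D'\in\D$ put
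\[
\reg_D(f):=\er_D(f)-\min_{g\in\G}\er_D(g),\qquad
\dist(D,D'):=\max_{g\in\G}|\reg_D(g)-\reg_{D'}(g)| .
\]
For a finite set $F\subseteq\X$ and $\beta>0$ put
\[
\mathcal C(D,\beta,F):=\{g|_F:\ g\in\G,\ \reg_D(g)\le\beta\}.
\]
We call the members of largest rank in this set its \emph{top} members. If they have rank $r$ and there are $q$ of them, let $\cost(D,\beta,F):=(r,q)$. Costs are ordered lexicographically. Both $\dist$ and $\cost$ are Borel, because they are computed by testing finitely many labelings for membership in $T$.

If $F\subseteq F^+$ and $\beta'\le\beta$, then
\begin{equation}\label{eq:mono}
\cost(D,\beta',F^+)\le\cost(D,\beta,F).
\end{equation}
Indeed, restriction maps $\mathcal C(D,\beta',F^+)$ into $\mathcal C(D,\beta,F)$ and does not lower ranks. If the largest ranks agree, it maps top members to top members, injectively by \eqref{eq:unique}. When equality holds in \eqref{eq:mono}, this map is a bijection.

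Fix $\alpha\in(0,1)$. Choose $\ell_0\ge2(\Vit(\cH)+1)$ so large that set systems of VC dimension at most $d$ have $(\alpha/2)$-nets of size at most $\ell_0$; see (A6). Let
\[
\ell_j:=3^j\ell_0,\qquad\alpha_j:=2^{-j}\alpha,\qquad c_j(D):=\min_{|F|\le\ell_j}\cost(D,\alpha_j,F).
\]
By \eqref{eq:mono}, $c_j(D)$ is nonincreasing in $j$. We call $D$ \emph{$(j,c)$-settled} if $c_j(D)=c_{j+1}(D)=c$. A \emph{frame} for such a $D$ is a set $F$ with $|F|\le\ell_j$ and $\cost(D,\alpha_j,F)=c$. The \emph{witnesses} of $(D,F)$ are the top members of $\mathcal C(D,\alpha_j,F)$.

\begin{lemma}\label{lem:settled}
Let $D,D'$ be $(j,c)$-settled, with frames $F,F'$, and let $s$ be a witness of $(D,F)$.
\begin{enumerate}
\item Every restriction of $f_s$ to at most $\ell_0$ points lies in $T$, and $\reg_D(f_s)\le\alpha$.
\item If $s'$ is a witness of $(D',F')$, then $f_s=f_{s'}$ if and only if $s'\subseteq f_s$.
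\item If $\dist(D,D')\le\alpha_{j+1}$, then $f_s=f_{s'}$ for some witness $s'$ of $(D',F')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $c=(r,q)$. Let $F^+\supseteq F$ have at most $\ell_{j+1}$ points. Then $\cost(D,\alpha_{j+1},F^+)$ is at most $c$ by \eqref{eq:mono}, and it is at least $c_{j+1}(D)=c$. So $s$ extends to a top member of $\mathcal C(D,\alpha_{j+1},F^+)$. By \eqref{eq:unique}, this extension is $f_s|_{F^+}$. Thus
\begin{equation}\label{eq:star}
\rho(f_s|_{F^+})=r,\qquad f_s|_{F^+}=g|_{F^+}\ \text{ for some }g\in\G\text{ with }\reg_D(g)\le\alpha_{j+1}.
\end{equation}

(1) The first claim follows from \eqref{eq:star} and (R1). For the second, let $F^+$ be the union of $F$ and an $(\alpha/2)$-net for the sets $\{g\ne f_s\}$, $g\in\G$, under the marginal of $D$. The $g$ in \eqref{eq:star} differs from $f_s$ with probability at most $\alpha/2$. Hence $\reg_D(f_s)\le\alpha/2+\alpha_{j+1}\le\alpha$.

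(2) If $f_s=f_{s'}$, then $s'\subseteq f_s$. Conversely, let $s'\subseteq f_s$ and $x\in\X$, and take $F^+=F\cup F'\cup\{x\}$. Then $f_s|_{F^+}$ contains $s'$ and has the same rank $r$. By \eqref{eq:unique}, $f_{s'}(x)=f_s(x)$.

(3) Take $F^+=F\cup F'$. The $g$ in \eqref{eq:star} has $\reg_{D'}(g)\le2\alpha_{j+1}=\alpha_j$. So $s':=f_s|_{F'}$ lies in $\mathcal C(D',\alpha_j,F')$, and its rank is at least $r$. It is therefore a witness of $(D',F')$, and (2) applies.
\end{proof}

The functions $c_j$ need not be Borel, so an algorithm cannot compute them. However, the set of distributions on which a given Borel algorithm succeeds \emph{is} Borel. This lets us treat the possible values of the costs one after another.

\begin{proposition}\label{prop:list}
There are $n,L\in\N$, Borel maps $A_1,\dots,A_L:\Z^n\to\M$ and a Borel map $\ev$ with the following property. For every $D\in\D$ there are $i\le L$ and $m\in\M$ such that
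\begin{equation}\label{eq:solved}
\mathbb{P}_{S\sim D^n}(A_i(S)=m)\ge0.9\qquad\text{and}\qquad\reg_D(\ev(m,\cdot))\le\alpha .
\end{equation}
\end{proposition}

\begin{proof}
The second coordinate of $c_j(D)$ is at most $2^{\ell_j}$. If the costs decrease strictly from index $j$ on, then the first coordinate drops within $2^{\ell_j}$ steps, and it can drop at most $d$ times. Hence there is a $J$ such that every $D$ satisfies $c_j(D)=c_{j+1}(D)$ for some $j<J$. By (A6), we can choose $n$ so that, for every $D\in\D$, the empirical distribution $D_S$ satisfies $\dist(D,D_S)\le\alpha_J/2$ with probability at least $0.9$.

Call $(c_0(D),\dots,c_J(D))$ the \emph{type} of $D$. List the finitely many types that occur as $\tau_1,\dots,\tau_L$, in an order that extends the coordinatewise order. We construct the $A_i$ in turn, each with its own evaluation map. At the end we merge the evaluation maps by prefixing each model with its index $i$.

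Say that $A_i$ \emph{solves} $D$ if \eqref{eq:solved} holds for some $m$. This is a Borel property of $D$, since $m$ must be one of the finitely many values of $A_i$ on the support of $D^n$. Suppose that every distribution of type $\tau_1,\dots,\tau_{i-1}$ is solved by one of $A_1,\dots,A_{i-1}$. Let $\D'$ consist of the distributions that are solved by none of these maps and whose type is coordinatewise at most $\tau_i$. Each condition $c_j(D)\le c$ asserts the existence of a set $F$ with a Borel property. So $\D'$ is analytic. By the induction hypothesis, every member of $\D'$ has type exactly $\tau_i$. In particular, there is one pair $(j,c)$, with $j<J$ and $c=(r,q)$, such that all members of $\D'$ are $(j,c)$-settled. It suffices to solve all of $\D'$, which we may assume to be nonempty.

The witnesses of all pairs $(D,F)$, with $D\in\D'$ and $F$ a frame for $D$, form an analytic set. Write it as the range of a Borel map $\sigma$ on $\N^\N$. By parts (1) and (2) of Lemma \ref{lem:settled}, the family $g_a:=f_{\sigma(a)}$ satisfies the hypotheses of Lemma \ref{lem:names} with $k=\Vit(\cH)+1$. Let $\kappa$ and $\ev$ be the resulting maps.

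For $D\in\D'$, choose a frame $F$ and $a_1,\dots,a_q$ such that $\sigma(a_1),\dots,\sigma(a_q)$ are the witnesses of $(D,F)$. Let $m(D)$ be the lexicographically least of $\kappa(a_1),\dots,\kappa(a_q)$. By Lemma \ref{lem:settled}(3), applied in both directions, $m(D)$ does not depend on these choices, and $m(D)=m(D')$ whenever $D'\in\D'$ and $\dist(D,D')\le\alpha_{j+1}$. The graph of $m$ is analytic, since it is defined by the existence of such choices. Therefore
\[
\{(S,m(D)):\ S\in\Z^n,\ D\in\D',\ \dist(D,D_S)\le\alpha_J/2\}
\]
is analytic, and by the triangle inequality it is the graph of a partial function. By (A1), this function extends to a Borel map $A_i$ on $\Z^n$. For $D\in\D'$ we have $A_i(S)=m(D)$ with probability at least $0.9$. Lemma \ref{lem:settled}(1) gives the second half of \eqref{eq:solved}.
\end{proof}

\subsection{Limits of private mechanisms}

In this subsection, all limits are taken along a fixed free ultrafilter on $\N$, and $Q(p):=\int p\,dQ$. An iterated limit of probability measures is in general only finitely additive. The next lemma shows that, under privacy, most of its mass is countably additive.

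\begin{lemma}\label{lem:limit}
Let $(Q_\bj)_{\bj\in\N^n}$ be probability measures on a measurable space $\Omega$. Suppose that $Q_\bj(B)\le e^\varepsilon Q_{\bj'}(B)+\delta$ for all measurable $B$ whenever $\bj,\bj'$ differ in one coordinate. Then there is a measure $Q$ with $1-n\delta\le Q(\Omega)\le1$ such that, for all measurable $p_i:\Omega\to[0,1]$ and all $0\le r\le n$,
\[
\lim_iQ(p_i)\ \le\ \lim_{j_1}\cdots\lim_{j_r}\ \lim_i\ \lim_{j_{r+1}}\cdots\lim_{j_n}Q_\bj(p_i).
\]
\end{lemma}

\begin{proof}
Let $\mu$ be a probability measure with respect to which every $Q_\bj$ has a density $\psi_\bj$. For $t=n-1,\dots,0$ and $\bj\in\N^t$, define
\[
\psi_\bj:=\sup_{C\in\N}\ \lim_j\ \min(\psi_{\bj j},C),
\]
where the limit is the weak limit in $L^2(\mu)$. These limits increase with $C$. For bounded measurable $p\ge0$ we get
\begin{equation}\label{eq:fatou}
\int\psi_\bj\,p\,d\mu\le\lim_j\int\psi_{\bj j}\,p\,d\mu .
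\end{equation}
We claim that, for $\bj,\bj'\in\N^t$ differing in at most one coordinate,
\[
\int(\psi_\bj-e^\varepsilon\psi_{\bj'})_+\,d\mu\le\delta,\qquad 1-(n-t)\delta\le\int\psi_\bj\,d\mu\le1 .
\]
This holds for $t=n$, and we argue by downward induction. The bound by $1$ follows from \eqref{eq:fatou}. The first inequality survives truncation, because
\[
(\min(a,C)-e^\varepsilon\min(b,C))_+\le(a-e^\varepsilon b)_+ .
\]
Written as a bound on the integral over each measurable set, it passes to weak limits and then to the increasing limit in $C$. Finally, the mass lost by truncation is
\[
\int(\psi_{\bj j}-C)_+\,d\mu\le\delta+\int(e^\varepsilon\psi_{\bj1}-C)_+\,d\mu .
\]
The last term does not depend on $j$ and vanishes as $C\to\infty$. This proves the claim.

Let $Q:=\psi_\emptyset\,\mu$, and let $p$ be the weak$^*$ limit of the $p_i$ in $L^\infty(\mu)$. Applying \eqref{eq:fatou} first to each $p_i$ and then to $p$, we bound the iterated limit from below by
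\[
\lim_{j_1}\cdots\lim_{j_r}\lim_i\int\psi_{j_1\dots j_r}\,p_i\,d\mu
=\lim_{j_1}\cdots\lim_{j_r}\int\psi_{j_1\dots j_r}\,p\,d\mu\ \ge\ Q(p)=\lim_iQ(p_i).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:hard}
Let $\varphi:\Sigma\to\X$ be Borel, let $k\ge1$, and let $(A,\ev)$ be a universally measurable $(\varepsilon,\delta)$-private algorithm with sample size $n$. One can draw $(z_0,z_1)$ from $\lambda^2$, and then $k$ random examples of the form $(\varphi(u),y)$ with $u\sim z_y$, so that the uniform distribution $D$ on these examples satisfies
\[
\E\er_D(A(S))\ge\frac12-n\delta-\frac{n^2}{k}.
\]
The expectation is over $D$, the sample $S\sim D^n$ and the seed.
\end{proposition}

\begin{proof}
We may assume that $n\delta\le1/2$. All measures are extended to the universally measurable sets. Given $(z_0,z_1)$, an \emph{example of level $j$} is generated as follows. Draw a uniform label $y$, replace the first $j$ bits of $z_y$ by fresh random bits to obtain $u$, and return $(\varphi(u),y)$.

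Let $Q_\bj$ be the law of $(A(S),z_0,z_1)$ on $\Omega:=\M\times\Sigma^2$, where $(z_0,z_1)$ has law $\lambda^2$ and $S$ consists of conditionally independent examples of levels $j_1,\dots,j_n$. If one level is changed, the two samples can be coupled so that they differ in one example. Thus the $Q_\bj$ satisfy the hypothesis of Lemma \ref{lem:limit}. Let $Q$ be the resulting measure. Let $p_i(m,z_0,z_1)$ be the probability that the model $m$ misclassifies an example of level $i$. When $(z_0,z_1)$ has law $\lambda^2$, the point of such an example is independent of its label. So
\begin{equation}\label{eq:half}
\int p_i(m,\cdot)\,d\lambda^2=\tfrac12\qquad\text{for all }m\text{ and }i.
\end{equation}

Let $\pi^*(B):=\lim_{j_1}\cdots\lim_{j_n}Q_\bj(B\times\Sigma^2)$, a finitely additive probability on $\M$. Let $V\subseteq\Sigma^2$ be a nonempty cylinder set. Once all levels are large, the sample is independent of the event $\{(z_0,z_1)\in V\}$. Lemma \ref{lem:limit}, applied to the constant sequence $\mathbf 1_{B\times V}$, gives
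\[
\pi_V(B):=\frac{Q(B\times V)}{\lambda^2(V)}\le\pi^*(B).
\]
Let $\pi$ be the least measure that dominates the countably many measures $\pi_V$. The least upper bound of finitely many of them has mass $\sum_a\pi_{V_a}(B_a)$ for some finite partition $(B_a)$ of $\M$, and this is at most $\sum_a\pi^*(B_a)=1$. Hence $\pi(\M)\le1$. The inequality $Q\le\pi\otimes\lambda^2$ holds on the sets $B\times V$. Both sides are countably additive, so it holds everywhere by the monotone class theorem. Now \eqref{eq:half} gives $Q(1-p_i)\le1/2$, and hence $Q(p_i)\ge1/2-n\delta$. The same argument applies to any ordering of $j_1,\dots,j_n$. By Lemma \ref{lem:limit}, every iterated limit of $Q_\bj(p_i)$, with the $n+1$ indices in any order, is at least $1/2-n\delta$.

Given levels $t_1,\dots,t_k$, generate one example of each level, and let $D$ be uniform on these examples. A sample and a test example from $D$ correspond to independent uniform indices $a_1,\dots,a_n,a_0\in\{1,\dots,k\}$. These are distinct except with probability at most $n^2/k$. Given distinct indices, the probability of an error is $Q_{t_{a_1}\dots t_{a_n}}(p_{t_{a_0}})$. Therefore
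\[
\lim_{t_1}\cdots\lim_{t_k}\E\er_D(A(S))\ge\frac12-n\delta-\frac{n^2}{2k},
\]
and some choice of levels gives the stated bound.
\end{proof}

\section{Proofs of our main results}\label{sec:proofs}

\subsection{Online learning and universal rates}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
For (1), take $\rho$ from Lemma \ref{lem:rank} and predict with $f_s$, where $s$ is the set of examples seen so far. The rank starts at $\Ldim(\cH)$ or less, never increases, stays nonnegative and drops at each mistake.

For (2) and (3), the realizable positions of the Littlestone game and of the VCL game form analytic sets that are closed under initial segments. Under the respective hypotheses, Proposition \ref{prop:game} gives Borel winning strategies. The online learner in (2) keeps a position of the Littlestone game. At each point it predicts the opposite of the strategy's answer, and after a mistake it plays that round. The position stays realizable, so this happens finitely often.

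Given any universally measurable winning strategy, Sections 4.1 and 5.2 of \cite{BHMvY} construct rules with the rates stated in (2) and (3), respectively. These rules run the strategy on batches of the sample, choose the batch length by counting failures on held-out examples, and take a majority vote. In the VCL case, each vote is a one-inclusion prediction. It is computed from the finite set of labelings of the indexed sample and test point that avoid the patterns returned by the strategy. For fixed $n$, the prediction at $x$ is thus a function of the labels and of finitely many answers of the strategy, at positions assembled from $x_1,\dots,x_n,x$. If the strategy is Borel, so is the rule.
\end{proof}

\subsection{The lower bound for private algorithms}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Proposition \ref{prop:hard} to a Vitali pattern of order $k$ in $T_\cH$. The random distribution $D$ is almost surely realizable. So some realizable $D$ has expected error at least the average.

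The members of $\cH_{\mathbb{Q}}$ have disjoint supports, so $\Ldim(\cH_{\mathbb{Q}})=1$. Let $\varphi(z):=\sum_{i\ge1}z_i/i!$. If $z\sim z'$, then $\varphi(z)-\varphi(z')$ is rational. Conversely, suppose that this difference is rational. For all large $N$, the number $N!\sum_{i>N}(z_i-z_i')/i!$ is then an integer of absolute value less than $1$. So all these tails vanish, and $z\sim z'$. Thus $\varphi$ sends distinct classes into distinct cosets, and it is a Vitali pattern of every order.
\end{proof}

\subsection{The characterization}\label{sec:char}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(a) implies (b).} Fix $\alpha\in(0,1)$ and take $A_1,\dots,A_L$ from Proposition \ref{prop:list}. First let $D\in\D$. Put $P_i:=\max_m\mathbb{P}(A_i(S)=m)$. If $P_i>1/2$, let $m_i$ be the maximizer and $e_i:=\er_D(m_i)$.

Fix $0<\zeta\le\min(\alpha,1/20)$. Run each $A_i$ on many independent batches. Let $\hat m_i$ be its most frequent output, with ties broken lexicographically, and let $\hat P_i$ be the frequency of that output. Let $\hat e_i$ be the error of $\hat m_i$ on a fresh sample. By (A6) for the class of singletons, and by Hoeffding's inequality, the sample sizes can be chosen independently of $D$ so that the following holds with probability at least $1-\zeta$: all frequencies are within $\zeta$ of the true probabilities, and each $\hat e_i$ is within $\zeta\alpha$ of $\er_D(\hat m_i)$. Call such a run \emph{good}.

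From the seed, draw independent uniform numbers $\tau\in[2/3,3/4]$ and $u\in[0,1]$. Keep the indices with $\hat P_i\ge\tau$. Output $\hat m_i$ for the first kept index that minimizes $\lfloor\hat e_i/\alpha+u\rfloor$, or a fixed model if no index is kept. This algorithm is Borel.

In a good run, every kept index has $P_i>1/2$ and $\hat m_i=m_i$, and the index in \eqref{eq:solved} is kept. Since $\cH\subseteq\G$, the expected error exceeds $\inf_\cH\er_D$ by at most $2\alpha+2\zeta\alpha+\zeta\le4\alpha$. Outside a set of seeds of probability $26L\zeta$, no $P_i$ is within $\zeta$ of $\tau$, and no $e_i/\alpha+u$ is within $\zeta$ of an integer. For such a seed, all good runs give the same output. So two runs with a common seed disagree with probability at most $(26L+2)\zeta$, which is as small as we wish.

Now let $D$ be arbitrary, and let $D_N$ be the empirical distribution of $N$ draws from $D$. For fixed $t$, the joint law of $t$ independent draws from $D_N$ is within $t^2/N$ of $D^t$ in total variation. The expected error and the probability of disagreement are integrals of bounded Borel functions of a fixed number of draws. Moreover, $\E\er_{D_N}(h)=\er_D(h)$ for each $h\in\cH$. Applying the two guarantees to $D_N$, averaging, and letting $N\to\infty$ proves them for $D$.

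\smallskip
\emph{(b) implies (c).} A common seed is a coupling of $\nu_S$ and $\nu_{S'}$.

\smallskip
\emph{(c) implies (d).} Let $\alpha<1/4$, and take a Borel algorithm that is $\alpha$-accurate and $\alpha^2$-indistinguishable. Put
\[
\varepsilon':=\log(1+\alpha\varepsilon),\qquad K:=\lceil\log(2/\delta)/\varepsilon'\rceil,\qquad N:=\lceil(2K+2)/\alpha\rceil .
\]
Split the input into $N$ batches. Let $\nu_1,\dots,\nu_N$ be the output laws on the batches, $\bar\nu$ their average, and $\psi_l:=d\nu_l/d\bar\nu$. Let $\psi_{(r)}$ be the pointwise $r$-th largest of the $\psi_l$, and let $\nu_{(r)}:=\psi_{(r)}\bar\nu$. Any other dominating measure gives the same $\nu_{(r)}$. Clearly $\nu_{(r)}\le(N/r)\bar\nu$. At each point, at least $N-r+1$ of the densities are at most $\psi_{(r)}$. Hence
\begin{equation}\label{eq:mass}
1-\nu_{(r)}(\M)\le\frac1N\sum_l\int(\psi_l-\psi_{(r)})_+\,d\bar\nu\le\frac{1}{N(N-r+1)}\sum_{l,l'}\TV(\nu_l,\nu_{l'}).
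\end{equation}

Choose an integer $r_0$ with $[r_0-K,r_0+K]\subseteq[(1-2\alpha)N,(1-\alpha)N]$. Let $w_r$ be the probability weights proportional to $e^{-\varepsilon'|r-r_0|}$ on the integers of this window, and let
\[
\omega:=(1-3\alpha)\sum_rw_r\,\nu_{(r)}\ \le\ \frac{1-3\alpha}{1-2\alpha}\,\bar\nu\ \le\ (1-\alpha)\bar\nu .
\]
The new algorithm outputs a model according to $\omega$, and puts the remaining mass $b:=1-\omega(\M)\ge\alpha$ on a fixed model. The densities can be computed as limits of ratios on cylinder sets, so the output law is a Borel kernel. It is therefore realized by a Borel function of the sample and a uniform seed \cite[Lemma 3.22]{Kal}. By \eqref{eq:mass}, $\E b\le3\alpha+\alpha^2/\alpha=4\alpha$. Since $\omega\le\bar\nu$, the new algorithm is $5\alpha$-accurate.

Let primes refer to an input that differs in one example. Only one $\nu_l$ changes, so $\nu_{(r)}\le\nu'_{(r-1)}$. We have $w_r\le e^{\varepsilon'}w_{r-1}$, except at $r=r_0-K$, where $w_r\le\delta/2$. Hence
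\[
\omega(B)\le e^{\varepsilon'}\omega'(B)+\delta/2\qquad\text{for all Borel }B,
\]
and the same holds with $\omega$ and $\omega'$ exchanged. Taking $B=\M$ in the exchanged inequality and using $b'\ge\alpha$, we get $b\le b'+\alpha\varepsilon+\delta/2\le e^\varepsilon b'+\delta/2$. Since $\varepsilon'\le\varepsilon$, the algorithm is $(\varepsilon,\delta)$-private. For fixed $\alpha$ and $\varepsilon$, its sample size is $O(\log(1/\delta))$.

\smallskip
\emph{(d) implies (e)} trivially.

\smallskip
\emph{(e) implies (a).} Take $\alpha=1/256$ and $\varepsilon=0.1$. Since $n\le C\log(1/\delta)$, we can choose $\delta$ so small that $n\delta\le1/8$ and the condition on $\delta$ in (A7) holds. By Markov's inequality and (A7), $\Ldim(\cH)<\infty$. If $\Vit(\cH)\ge8n^2$, Theorem \ref{thm:lower} gives a realizable distribution with expected error at least $1/4>\alpha$. So $\Vit(\cH)<8n^2$.
\end{proof}

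\subsection{Comparison with the VC dimension}

\begin{proof}[Proof of Corollary \ref{cor:tame}]
(1) By (A6), there is a $k_0\le C_0(\VC(\cH)+1)$ such that the error sets $\{(x,y):h(x)\ne y\}$, $h\in\cH$, have a $(1/4)$-net of size at most $k_0$ under every $D\in\D$. Suppose that $k_0\le\Vit(\cH)<\infty$. Theorem \ref{thm:main} gives a $(1/16)$-accurate Borel private algorithm with $n\delta\le1/16$. Apply Proposition \ref{prop:hard} with $k=16n^2$ to a Vitali pattern of order $k_0$. The expected error is at least $3/8$. On the other hand, almost surely any $k_0$ examples in the support of $D$ are realizable. A hypothesis consistent with the net has error at most $1/4$. So the expected error is at most $5/16$, a contradiction.

(2) Let $\varphi$ be a Vitali pattern of order $k$, and let $\X_0$ be the support of the image of $\lambda$ under $\varphi$. For every nonempty relatively open $V\subseteq\X_0$, almost every $\sim$-class meets $\varphi^{-1}(V)$, by the zero--one law. So the tuples in $\X_0^{2k}$ that can be labeled $0^k1^k$ are dense. Since they form a $G_\delta$ set, they are comeager. Given $y\in\{0,1\}^k$, project onto the coordinates $i+ky_i$, $1\le i\le k$. By the Kuratowski--Ulam theorem, the tuples in $\X_0^k$ that can be labeled $y$ are comeager. By Baire's theorem, some tuple has this property for all $y$, and it is shattered. Thus $\Vit(\cH)\le\VC(\cH)\le\Ldim(\cH)$, and the last claim follows from Theorem \ref{thm:main}.
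\end{proof}

\section{Conclusion and future works}\label{sec:conclusion}

For measurable concept classes, optimal online learners and optimal universal learning rules can always be chosen Borel. Private, replicable and indistinguishable learners can be chosen Borel exactly when the Littlestone and Vitali dimensions are both finite. Allowing universally measurable algorithms does not make any further class privately learnable.

Our characterization is qualitative. The sample size is logarithmic in $1/\delta$, but its dependence on the Littlestone dimension through Proposition \ref{prop:list} is of tower type. Without measurability requirements, a polynomial dependence is possible \cite{GGKM}. We do not know whether Borel algorithms can match it whenever they exist.

Our algorithms are also improper, in that their classifiers need not belong to $\cH$. It would be interesting to know which classes admit proper Borel private learners, and what replaces the Vitali dimension under pure differential privacy.

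\begin{thebibliography}{99}

\bibitem{ALMM} {\sc N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran}, {\em Private PAC learning implies finite Littlestone dimension}, in STOC, 2019.

\bibitem{BY} {\sc I.~Ben Yaacov}, {\em Model theoretic stability and definability of types, after A.~Grothendieck}, Bull. Symb. Log., 20 (2014).

\bibitem{BHMvY} {\sc O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff}, {\em A theory of universal learning}, in STOC, 2021. Full version: arXiv:2011.04483.

\bibitem{BC} {\sc J.~K. Brooks and R.~V. Chacon}, {\em Continuity and compactness of measures}, Adv. Math., 37 (1980).

\bibitem{Bun} {\sc M.~Bun}, {\em A computational separation between private learning and online learning}, in NeurIPS, 2020.

\bibitem{BCD} {\sc M.~Bun, A.~Cohen, and R.~Desai}, {\em Private PAC learning may be harder than online learning}, in ALT, 2024.

\bibitem{BGH} {\sc M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell}, {\em Stability is stable: connections between replicability, privacy, and adaptive generalization}, in STOC, 2023.

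\bibitem{BLM} {\sc M.~Bun, R.~Livni, and S.~Moran}, {\em An equivalence between private classification and online prediction}, in FOCS, 2020.

\bibitem{vdD} {\sc L.~van den Dries}, {\em Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{GGKM} {\sc B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi}, {\em Sample-efficient proper PAC learning with approximate differential privacy}, in STOC, 2021.

\bibitem{HM} {\sc S.~Hanneke and S.~Moran}, {\em A theory of universal agnostic learning}, arXiv:2601.20961, (2026).

\bibitem{HMZ} {\sc S.~Hanneke, S.~Moran, and Q.~Zhang}, {\em Universal rates for multiclass learning}, in COLT, 2023.

\bibitem{HKL} {\sc L.~A. Harrington, A.~S. Kechris, and A.~Louveau}, {\em A Glimm--Effros dichotomy for Borel equivalence relations}, J. Amer. Math. Soc., 3 (1990), pp.~903--928.

\bibitem{HW} {\sc D.~Haussler and E.~Welzl}, {\em $\varepsilon$-nets and simplex range queries}, Discrete Comput. Geom., 2 (1987), pp.~127--151.

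\bibitem{ILPS} {\sc R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell}, {\em Reproducibility in learning}, in STOC, 2022.

\bibitem{KKMV} {\sc A.~Kalavasis, A.~Karbasi, S.~Moran, and G.~Velegkas}, {\em Statistical indistinguishability of learning algorithms}, in ICML, 2023.

\bibitem{Kal} {\sc O.~Kallenberg}, {\em Foundations of Modern Probability}, 2nd ed., Springer, 2002.

\bibitem{KS} {\sc D.~Kaloci\'nski and T.~Steifer}, {\em Computable universal online learning}, arXiv:2510.18352, (2025).

\bibitem{Kec} {\sc A.~S. Kechris}, {\em Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KW} {\sc L.~S. Krapp and L.~Wirth}, {\em Measurability in the fundamental theorem of statistical learning}, arXiv preprint, (2024).

\bibitem{Lit} {\sc N.~Littlestone}, {\em Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Machine Learning, 2 (1988), pp.~285--318.

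\bibitem{VCh} {\sc V.~N. Vapnik and A.~Ya. Chervonenkis}, {\em On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl., 16 (1971), pp.~264--280.

\end{thebibliography}

\section*{Appendix}

\subsection*{Descriptive set theory}
A subset of a standard Borel space is \emph{analytic} if it is empty or a Borel image of $\N^\N$, and \emph{coanalytic} if its complement is analytic. Analytic sets are universally measurable. They are closed under countable unions, countable intersections, and Borel images and preimages.

\begin{enumerate}[label=(A\arabic*)]
\item \emph{Separation} (Lusin, Novikov; \cite[14.7, 28.5]{Kec}). If an analytic set is covered by countably many coanalytic sets $C_i$, then it is covered by Borel sets $B_i\subseteq C_i$. In particular, two disjoint analytic sets are separated by a Borel set. Applying this to each bit shows that a partial function into $\{0,1\}^\N$ with analytic graph extends to a total Borel function.

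\item \emph{First reflection theorem} (\cite[35.10]{Kec}, applied to complements). A property $\Phi$ of subsets of a standard Borel space $Y$ is \emph{$\Pi^1_1$ on $\Sigma^1_1$} if $\{w:\Phi(B_w)\}$ is coanalytic for every Polish space $P$ and every analytic $B\subseteq P\times Y$. If an analytic set has such a property, then so does one of its Borel supersets.

\item \emph{Measure and selection} (Kond\^o--Tugu\'e, Jankov--von Neumann; \cite[29.26, 18.1]{Kec}). Let $B\subseteq P\times Y$ be analytic. For a Borel probability measure $\mu$ on $Y$, the sets $\{w:\mu(B_w)>t\}$ are analytic, and hence so is $\{w:\mu(B_w)=1\}$. There is a universally measurable map $\varphi$ with $\varphi(w)\in B_w$ whenever $B_w\ne\emptyset$. For any given probability measure on $P$, it agrees almost everywhere with a Borel map.

\item \emph{Boundedness} (\cite[31.1]{Kec}). An analytic well-founded relation has countable rank.

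\item \emph{Glimm--Effros dichotomy} (\cite{HKL}). Let $E$ be a Borel equivalence relation on a Polish space $P$. Either there is a Borel $\kappa:P\to\{0,1\}^\N$ with $a\,E\,b\iff\kappa(a)=\kappa(b)$, or there is a continuous $\iota:\Sigma\to P$ with $z\sim z'\iff\iota(z)\,E\,\iota(z')$.
\end{enumerate}

\subsection*{Learning theory}
\begin{enumerate}[label=(A\arabic*),start=6]
\item \emph{Uniform convergence and nets} (\cite{VCh,HW}). Consider a set system of VC dimension at most $d$, a finitely supported distribution, and $\beta,\gamma\in(0,1)$. With a sample size that depends only on $d,\beta,\gamma$, all empirical frequencies are within $\beta$ of their probabilities, with probability at least $1-\gamma$. There is also a \emph{$\beta$-net} of size $O((d+1)\beta^{-1}\log(2/\beta))$, that is, a subset of the support that meets every set of the system whose probability exceeds $\beta$.

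\item \emph{Privacy implies finite Littlestone dimension} (\cite{ALMM}). There is a constant $c>0$ with the following property. Suppose that a $(0.1,\delta)$-private learner with sample size $n$ and $\delta\le c/(n^2\log(n+1))$ has error at most $1/16$, with probability at least $15/16$, on every finitely supported realizable distribution. Then $\Ldim(\cH)<\infty$. This concerns only the restrictions of the learner to finite subdomains, so it involves no question of measurability.
\end{enumerate}

\end{document}
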